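# Bernstein's inequality with a binomial rate function

Claude

*Autonomous unpublished manuscript*

Exponential bounds for sums of variables whose moments grow at most factorially originate in the work of Bernstein [4]. This paper concerns the one-sided form of his condition, due to Rio [14]. Let $v,c>0$, and write $u_+=\max(u,0)$ and $u_-=\max(-u,0)$. Independent random variables $X_1,\dots,X_n$ with sum $S_n$ are called *admissible* if

$$
\mathbb E[S_n]=0,\qquad \frac1n\sum_{k=1}^n\mathbb E[X_k^2]\leqslant v,\qquad \frac1n\sum_{k=1}^n\mathbb E[(X_k)_+^q]\leqslant \frac{q!\,c^{q-2}}2\,v \tag{0.1}
$$

for every integer $q\geqslant3$. With equality in the second condition, this is the hypothesis of Theorem 2.1 of Bercu, Delyon and Rio [3]. They bound $n^{-1}\log\mathbb E[e^{tS_n}]$ by

$$
\ell(t)=\log\Big(1+\frac{vt^2}{2(1-ct)}\Big),\qquad 0\leqslant t<1/c,
$$

and obtain $\mathbb P(S_n\geqslant nx)\leqslant e^{-nR(x)}$ for the two rate functions

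$$
R_1(x)=\frac{x^2}{v+cx}-\log\Big(1+\frac{x^2}{2(v+cx)}\Big),\qquad R_2(x)=\frac{x^2}{v+cx+\sqrt{v(v+2cx)}}.
$$

The second goes back to Bennett [1]. Neither exceeds $\ell^*(x)=\sup_{0\leqslant t<1/c}(tx-\ell(t))$.

For variables bounded from above, the best rate function is the binomial one of Hoeffding [7]. We show that a binomial rate function also governs admissible sums, although their terms may be unbounded. Section 1 gives an explicit rate function which is strictly larger than $\ell^*$ for all $v$, $c$ and $x$. Section 2 proves that it is optimal up to a dilation by at most $5/4$, which tends to $1$ for small and for large $v/c^2$. Section 3 determines the optimal rate function to all orders at the origin. Section 4 finds the zone in which the binomial tail is asymptotically the worst one. Section 5 shows that a Gaussian bound with the exact variance appears precisely when $v\geqslant24c^2$.

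## 1 One-sided inequalities

We begin with the two-valued law on which everything is built. The function $y\mapsto y^2(2\max_{q\geqslant3}y^{q-2}/q!-1)$ increases continuously from $0$ to $\infty$ on $[3,\infty[$, and the maximum is attained at $q=\lfloor y\rfloor$. Hence there is a unique $b>3c$ such that

$$
v+b^2=\frac{2b^p}{p!\,c^{p-2}},\qquad p=\lfloor b/c\rfloor. \tag{1.1}
$$

Let $\xi$ be the centered random variable with variance $v$ given by

$$
\mathbb P(\xi=b)=r,\quad \mathbb P(\xi=-a)=1-r,\qquad\text{where}\quad a=\frac vb,\quad r=\frac v{v+b^2}. \tag{1.2}
$$

By (1.1), for every $q\geqslant3$,

$$
\mathbb E[\xi_+^q]=rb^q\leqslant q!\,c^{q-2}v/2,\qquad\text{with equality for }q=p. \tag{1.3}
$$

Thus $\xi$ is admissible. Put $F(t)=\mathbb E[e^{t\xi}]$. The Legendre-Fenchel transform of $\log F$ is Hoeffding's function

$$
H(x)=\frac{v+bx}{v+b^2}\log\Big(1+\frac{bx}v\Big)+\frac{b^2-bx}{v+b^2}\log\Big(1-\frac xb\Big),\qquad 0\leqslant x<b.
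$$

**Theorem 1.1.** *Let $X_1,\dots,X_n$ be admissible. For $0\leqslant t<1/c$ and $x>0$, set*

$$
B(t)=(1-r)e^{-at}+r\sum_{q=0}^p\frac{(bt)^q}{q!}+\frac{v\,c^{p-1}t^{p+1}}{2(1-ct)},\qquad J(x)=\sup_{0\leqslant t<1/c}\big(tx-\log B(t)\big).
$$

*Then $\mathbb E[e^{tS_n}]\leqslant B(t)^n$ and, for every $x>0$,*

$$
\mathbb P(S_n\geqslant nx)\leqslant e^{-nJ(x)},\qquad \mathbb P\Big(S_n>n\inf_{0<t<1/c}\frac{\log B(t)+x}t\Big)\leqslant e^{-nx}. \tag{1.4}
$$

*Moreover, $\log B<\ell$ on $]0,1/c[$ and, for every $x>0$,*

$$
J(x)>\ell^*(x)\geqslant\max(R_1(x),R_2(x)). \tag{1.5}
$$

*Remark 1.2.* One has $p=3$ when $v/c^2<16/3$, and $p=4$ when $16/3\leqslant v/c^2<325/12$. As $v/c^2\to\infty$, Stirling's formula gives $b\sim c\log(v/c^2)$. The choice $t=x/(v+cx)$ already yields a closed formula which is strictly larger than $R_1$.

*Remark 1.3.* Write $L_X(t)=\log\mathbb E[e^{tX}]$ and let $L_X^*$ be its Legendre-Fenchel transform. Cramér's theorem [5, Corollary 2.2.19] states that, for independent copies of any real random variable $X$,

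$$
\lim_{n\to\infty}\frac1n\log\mathbb P(S_n\geqslant nx)=-\inf_{y\geqslant x}L_X^*(y). \tag{1.6}
$$

So no rate function valid under (0.1) can exceed $H$. Since $0\leqslant B(t)-F(t)=O(t^{p+1})$, we have, as $x\to0$,

$$
J(x)=H(x)+O(x^{p+1})=\frac{x^2}{2v}-\frac{(b-a)x^3}{6v^2}+O(x^4). \tag{1.7}
$$

The second term of $J$ is therefore the best possible. In $R_1$, $R_2$ and $\ell^*$, the place of $b-a$ is taken by the larger number $3c$.

*Remark 1.4.* Under the two-sided condition of Bernstein, Fan, Grama and Liu [6] improve the classical bounds by a factor of Mills ratio type, in the spirit of Talagrand [15]. For fixed $x$ such a factor is a power of $n$, whereas the gain in (1.5) is exponential in $n$. Pinelis [13] and Light [11] bring higher moments into the Bennett-Hoeffding inequality, but for variables bounded from above. Khribch and Chérief-Abdellatif [10] obtain sharp convex comparisons with the Laplace law, for classes defined by a bound on the Laplace transform. To our knowledge, no rate function larger than $\ell^*$ was available under (0.1) alone.

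Two lemmas are needed for Theorem 1.1. The first is Hoeffding's averaging argument [7].

**Lemma 1.5.** *Let $X_1,\dots,X_n$ be admissible, and let the law of $X$ be the average of their laws. Then the single variable $X$ is admissible, and $\mathbb E[e^{tS_n}]\leqslant(\mathbb E[e^{tX}])^n$ for every $t\geqslant0$.*

*Proof.* The conditions (0.1) involve only the law of $X$. The inequality is the one between the geometric and arithmetic means of the numbers $\mathbb E[e^{tX_k}]$. □

The second replaces the assumption $X\leqslant b$ by a bound on one moment. It combines the functions $(u-s)_+^2$ used by Bentkus [2] with the crossing argument of Karlin and Novikoff [8].

**Lemma 1.6.** *In this lemma, $b>0$ and the integer $p\geqslant3$ are arbitrary, and $\xi$ is given by (1.2). Let $g\geqslant0$ be a measurable function on $\mathbb R$ such that $g(s)/s^{p-3}$ is nonincreasing on $]0,\infty[$ and*

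$$
f(u)=\frac12\int_{\mathbb R}(u-s)_+^2\,g(s)\,ds
$$

*is finite for all $u$. If $\mathbb E[X]=0$, $\mathbb E[X^2]\leqslant v$ and $\mathbb E[X_+^p]\leqslant\mathbb E[\xi_+^p]$, then $\mathbb E[f(X)]\leqslant\mathbb E[f(\xi)]$.*

*Proof.* Both expectations are finite, since $f(u)=O(1+u_+^p)$. Let

$$
K(s)=\mathbb E[(\xi-s)_+^2]-\mathbb E[(X-s)_+^2].
$$

For $s\leqslant-a$, the first term equals $v+s^2\geqslant\mathbb E[(X-s)^2]$, so $K(s)\geqslant0$. For $s\geqslant b$, it vanishes, so $K(s)\leqslant0$. On $[-a,b]$, the function $s\mapsto\|(\xi-s)_+\|_2=\sqrt r\,(b-s)$ is affine, while $s\mapsto\|(X-s)_+\|_2$ is convex and continuous. Hence $\{s\in[-a,b]:K(s)\geqslant0\}$ is an interval $[-a,s_0]$.

The function $u_+^p$ is a positive multiple of $\int_0^\infty(u-s)_+^2s^{p-3}ds$. The assumption on the moment of order $p$ therefore reads $\int_0^\infty K(s)s^{p-3}ds\geqslant0$. As $K<0$ on $]s_0,b]$, this forces $s_0>0$.

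Let $\gamma=g(s_0)/s_0^{p-3}$. Both $K(s)$ and $g(s)-\gamma s^{p-3}\mathrm I_{\{s>0\}}$ are nonnegative for $s\leqslant s_0$ and nonpositive for $s>s_0$. It follows that

$$
2\big(\mathbb E[f(\xi)]-\mathbb E[f(X)]\big)=\int_{\mathbb R}K(s)g(s)\,ds\geqslant\gamma\int_0^\infty K(s)s^{p-3}ds\geqslant0.\qquad\square
$$

*Proof of Theorem 1.1.* Fix $0<t<1/c$. Define $f_t(u)=e^{tu}$ for $u\leqslant0$ and $f_t(u)=\sum_{q=0}^p(tu)^q/q!$ for $u\geqslant0$, so that

$$
e^{tu}=f_t(u)+\sum_{q>p}\frac{t^qu_+^q}{q!}.
$$

The function $f_t$ is of class $C^3$, and Taylor's formula at $-\infty$ gives it the form required in Lemma 1.6, with $g=f_t'''$. On $]0,\infty[$, $g$ is a polynomial of degree $p-3$ with positive coefficients, so $g(s)/s^{p-3}$ is nonincreasing. By the equality in (1.3), the lemma applies to every admissible $X$. Using (0.1) for $q>p$, we get

$$
\mathbb E[e^{tX}]\leqslant\mathbb E[f_t(\xi)]+\frac v2\sum_{q>p}c^{q-2}t^q=B(t). \tag{1.8}
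$$

Lemma 1.5 now gives $\mathbb E[e^{tS_n}]\leqslant B(t)^n$. Both parts of (1.4) follow from Markov's inequality and optimization in $t$.

For the comparison with $\ell$, put

$$
\phi(s)=e^s-1-s-s^2/2,\qquad\psi(s)=-\phi(-s),
$$

and note that $\psi(s)>0$ for $s>0$. By (1.3),

$$
\mathbb E[f_t(\xi)]=1+\frac{vt^2}2+\sum_{q=3}^p\frac{t^q\,\mathbb E[\xi_+^q]}{q!}-(1-r)\psi(at)<1+\frac v2\sum_{q=2}^pc^{q-2}t^q.
$$

Thus $\log B(t)<\ell(t)$. For $x>0$, the supremum defining $\ell^*(x)$ is attained inside $]0,1/c[$, and (1.5) follows. □

*Example 1.7.* Let $c=1$ and $v=24$, so that $p=4$ and $a=b=\sqrt{24}$. At $x=4$, one finds $R_2(4)=0.287\ldots$ and $R_1(4)=0.320\ldots$, while $t=0.234$ gives $J(4)>0.386$. No valid rate can exceed $H(4)<0.387$. For $n=100$, the bound of [3] is divided by more than $700$.

## 2 About the optimal rate function

From now on $c=1$, unless $c$ is displayed. The general case is recovered by replacing $X_k$, $v$, $x$ with $X_k/c$, $v/c^2$, $x/c$. Define

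$$
\Pi_n(x)=\sup\mathbb P(S_n\geqslant nx),\qquad I(x)=\inf_{n\geqslant1}\Big(-\frac1n\log\Pi_n(x)\Big),
$$

where the supremum runs over admissible sequences of length $n$. Thus $I$ is the largest rate function valid under (0.1). All that follows holds unchanged if one requires equality in the second condition of (0.1), because the laws we construct have variance exactly $v$.

**Theorem 2.1.** *For all $v>0$ and $x>0$,*

$$
J(x)\leqslant I(x)\leqslant J(\kappa x),\qquad\text{where}\quad\kappa=1+\min\Big(\frac14,\ \frac v4,\ \frac1{2\sqrt p}\Big). \tag{2.1}
$$

*Remark 2.2.* To reach a prescribed exponent, Theorem 1.1 needs a deviation at most $\kappa$ times the smallest possible one, and $\kappa\to1$ as $v\to0$ or $v\to\infty$. For $R_1$ and $R_2$ this ratio is unbounded. Indeed, both are at most $x^2/v$, so they need $x\geqslant\sqrt v$ to reach the exponent $1$. On the other hand, $B(t)\leqslant e^{bt}/(1-t)$, and $t=1/2$ gives $J(b+4)\geqslant1$, where $b\sim\log v$.

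*Remark 2.3.* Inequality (2.3) below also gives a bound in closed form. For every $n$ and every $x\in\,]0,b[$ such that $H'(x)\leqslant1$,

$$
\mathbb P(S_n\geqslant5nx/4)\leqslant e^{-nH(x)}.
$$

The proof uses a second admissible law. Let $w\in\,]0,1[$ solve $2w+w^2/(1-w)=v$. Let $\eta$ be a standard exponential variable with probability $w$, and equal to $-w/(1-w)$ otherwise. Then $\eta$ is centered with variance $v$, and $\mathbb E[\eta_+^q]=w\,q!\leqslant q!\,v/2$. Its Laplace transform is infinite for $t\geqslant1$, and $e^{-s}\geqslant1-s$ gives

$$
\mathbb E[e^{t\eta}]\geqslant1+\frac{wt^2}{1-t},\qquad0\leqslant t<1. \tag{2.2}
$$

Let $M(t)$ be the supremum of $\mathbb E[e^{tX}]$ over all admissible variables $X$.

**Lemma 2.4.** *For every $x>0$,*

$$
I(x)=\inf_{X\text{ admissible}}L_X^*(x)=\sup_{0\leqslant t<1}\big(tx-\log M(t)\big).
$$

*Proof.* By (1.6), $I\leqslant L_X^*$ on $\mathbb R$ for each admissible $X$. Conversely, Lemma 1.5 and Markov's inequality give $I(x)\geqslant\inf_XL_X^*(x)$ for $x>0$. This infimum is at least $tx-\log M(t)$ for every $t\in[0,1[$. It remains to bound $I$ from above by the supremum.

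The function $I$ is nonnegative and nondecreasing on $\mathbb R$. It is finite because $\eta$ is unbounded from above. A concatenation of independent admissible sequences is admissible, so

$$
\Pi_{2nm}\Big(\frac{x+y}2\Big)\geqslant\Pi_n(x)^m\,\Pi_m(y)^n.
$$

Hence $I$ is midpoint convex. Being monotone, it is convex and continuous, and $I=I^{**}$. From $I\leqslant L_X^*$ we get $I^*\geqslant L_X$. Therefore $I^*\geqslant\log M$ on $[0,1[$, and the choice $X=\eta$ gives $I^*=\infty$ on $[1,\infty[$. Finally $I^*=\infty$ on $]-\infty,0[$, as $I$ is bounded on the negative half-line. The identity $I=I^{**}$ now gives the required bound. □

*Proof of Theorem 2.1.* The first inequality is Theorem 1.1. By Lemma 2.4, the second will follow if $B(t/\kappa)\leqslant M(t)$ on $[0,1[$ for each of the three possible values of $\kappa$.

Suppose that $\kappa=1+v/4$. Since $w/(1-w)\leqslant v$, we have $v\leqslant2w(1+v/2)\leqslant2w\kappa^2$. Then $\log B\leqslant\ell$ and (2.2) give $B(t/\kappa)\leqslant1+wt^2/(1-t)\leqslant M(t)$.

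Suppose now that $\kappa=5/4$ or $\kappa=1+1/(2\sqrt p)$. We claim that

$$
B(t/\kappa)\leqslant F(t),\qquad0\leqslant t\leqslant1, \tag{2.3}
$$

which suffices because $F\leqslant M$. Put $u_q=b^q/q!$. Since $ru_p=v/2$,

$$
B(t)=1+(1-r)(e^{-at}-1+at)+r\sum_{q\geqslant2}u_{\min(q,p)}t^q,
$$

and $F(t)$ has the same expression with $u_q$ in place of $u_{\min(q,p)}$. The term $e^{-at}-1+at$ increases with $t$. So it is enough to show that $\sum_{q\geqslant2}d_qt^q\geqslant0$, where $d_q=u_q-\kappa^{-q}u_{\min(q,p)}$.

For $q\leqslant p$, $d_q$ is positive. For $q\geqslant p$, it has the sign of $(\kappa b)^q/q!-u_p$, and the sequence $(\kappa b)^q/q!$ is unimodal with limit $0$. Hence there is $q_0$ such that $d_q\geqslant0$ for $q\leqslant q_0$ and $d_q<0$ for $q>q_0$. For $0\leqslant t\leqslant1$, it follows that

$$
\sum_{q\geqslant2}d_qt^q\geqslant t^{q_0}\sum_{q\geqslant2}d_q\geqslant t^{q_0}\Big(e^b-1-b-\frac{u_p}{\kappa(\kappa-1)}\Big).
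$$

As $b>3$, we have $e^b-1-b\geqslant(1-4e^{-3})e^b\geqslant\frac45e^b$. Also $u_pe^{-b}\leqslant p^pe^{-p}/p!\leqslant(2\pi p)^{-1/2}$. Together these give $e^b-1-b\geqslant2\sqrt p\,u_p$. For both values of $\kappa$, $1/(\kappa(\kappa-1))\leqslant2\sqrt p$, because $16/5<2\sqrt3$. This proves (2.3). □

## 3 Small deviations

In this section and the next, $v$ is fixed. We show that $I$ and $H$ differ by an exponentially small amount near the origin, and we find its logarithmic order. Set

$$
\lambda_0=\frac{(a+b)^3}{b^{p-1}\big((p-2)b+pa\big)}.
$$

If $p=3$, then $\lambda_0>1$. As $6\phi(s)/s^3$ increases from $1$ to $\infty$ on $]0,\infty[$, the equation $6\phi(\theta)=\lambda_0\theta^3$ then has a unique positive root $\theta$. For $0<t<1$, let

$$
\zeta(t)=\begin{cases}\theta/t&\text{if }p=3,\\ (p-3)\,t^{-1}\log(1/t)&\text{if }p\geqslant4.\end{cases}
$$

**Theorem 3.1.** *As $x$ decreases to $0$,*

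$$
I(x)=H(x)-\exp\big(-(1+o(1))\,\zeta(x/v)\big). \tag{3.1}
$$

*In particular, $I$ and $H$ have the same expansion to every order at the origin, although $I(x)<H(x)$ for all small $x>0$.*

*Remark 3.2.* Bennett's function $R_2$ is the rate function of a centered compound Poisson law with exponential jumps; see [10, equation (11)]. One might thus expect the worst laws under (0.1) to be of exponential type. For fixed $v$ and small $x$, the two-valued law (1.2) is instead the worst one up to an exponentially small error.

We majorize the exponential function by interpolation. This is the classical method for moment problems [9], which Bennett [1] applied with quadratic polynomials. Let $\mathscr E$ be the space spanned by $1,u,u^2,u_+^p$. An element of $\mathscr E$ with double zeros at $-a$ and $b$ has the form $k(u+a)^2+\lambda u_+^p$. The two equations at $b$ have determinant $(a+b)b^{p-1}(p(a+b)-2b)\neq0$, so this element is zero. Consequently, for each differentiable $f$, a unique $\mathcal Pf\in\mathscr E$ has the same values and derivatives as $f$ at $-a$ and $b$. With $e_t(u)=e^{tu}$, put

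$$
D_t=\mathcal Pe_t-e_t.
$$

The proof of Theorem 3.1 is split into three lemmas. The first is a nonasymptotic bound, whose hypothesis is checked at a single point.

**Lemma 3.3.** *Let $0<t<1$ and $z>\max(b,1/(1-t))$. If $D_t(z)\geqslant0$, then*

$$
M(t)\leqslant F(t)+5vz\,e^{-(1-t)z}.
$$

*Proof.* Write $D=D_t$ and $\mathcal Pe_t=Q+\lambda u_+^p$, where $Q$ has degree at most $2$. The function $D$ is of class $C^2$ and tends to $-\infty$ at $+\infty$, so it has a zero $z_1\geqslant z$. By Rolle's theorem, $D'$ vanishes at four points $-a<y_1<b<y_2$, with $y_2<z_1$. Three zeros of $D''$ separate these points. For $u\neq0$,

$$
D'''(u)=\lambda p(p-1)(p-2)u^{p-3}\mathrm I_{\{u>0\}}-t^3e^{tu}.
$$

As $u^{p-3}e^{-tu}$ is unimodal on $]0,\infty[$, the set where $D'''>0$ is an interval. Outside it, $D'''<0$ except at finitely many points. Since $D''$ has three zeros, this interval is not empty, $\lambda>0$, and the successive signs of $D''$ are $+,-,+,-$. The successive signs of $D'$ are then $-,+,-,+,-$, with changes at $-a,y_1,b,y_2$. It follows that $D\geqslant0$ on $]-\infty,z_1]$.

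In particular $Q>0$ on the negative half-line, so the coefficient of $u^2$ in $Q$ is nonnegative. Since $Q(-a)$ and $Q'(-a)$ are positive, $Q>0$ everywhere. Thus $e^{tu}\mathrm I_{\{u\leqslant z\}}\leqslant\mathcal Pe_t(u)$ on $\mathbb R$. For admissible $X$, the equality in (1.3) gives

$$
\mathbb E[e^{tX}\mathrm I_{\{X\leqslant z\}}]\leqslant\mathbb E[\mathcal Pe_t(X)]\leqslant\mathbb E[\mathcal Pe_t(\xi)]=F(t).
$$

For the remaining part, let $s=1-1/z$, so that $s>t$ and $sz>2$. The function $e^{-y}\phi(y)$ increases on $]0,\infty[$. Hence, for $u>z$,

$$
e^{tu}\leqslant e^{(t-s)z}e^{su}\leqslant\frac{e^{1-(1-t)z}}{1-5e^{-2}}\,\phi(su).
$$

By (0.1), $\mathbb E[\phi(sX_+)]\leqslant v/(2(1-s))=vz/2$. We conclude since $e/(2-10e^{-2})<5$. □

The second lemma locates the point where $D_t$ changes sign.

**Lemma 3.4.** *Let $t\to0$ and $z\sim\gamma\zeta(t)$, where $\gamma>0$ is fixed. Then $D_t(z)$ has a limit in $]0,\infty]$ if $\gamma<1$, and a limit in $[-\infty,0[$ if $\gamma>1$.*

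*Proof.* Write $\mathcal P(u^3)=Q+\lambda u_+^p$. Then $u^3-Q(u)=(u+a)^2(u-k)$ for some $k$. So $u-k$ and $\lambda u^p/(u+a)^2$ have the same derivative at $b$, which gives $\lambda=\lambda_0$.

The linear operator $\mathcal P$ fixes quadratic polynomials. The values and derivatives of $\phi(tu)$ at $-a$ and $b$ are those of $t^3u^3/6$, up to $O(t^4)$. Therefore, as $t\to0$ and $z\to\infty$,

$$
D_t(z)=(1+o(1))\,\lambda_0t^3z^p/6-\phi(tz).
$$

If $p=3$, this converges to $\lambda_0(\gamma\theta)^3/6-\phi(\gamma\theta)$, which has the sign of $1-\gamma$. If $p\geqslant4$, the two terms are $t^{-(p-3)+o(1)}$ and $t^{-\gamma(p-3)+o(1)}$, and the claim follows again. □

The third lemma adds a small distant atom to the law of $\xi$.

**Lemma 3.5.** *For large $z$, let $\varepsilon=e^{-z}/z$. There is an admissible variable $Y_z$ with variance $v$ such that $\mathbb E[e^{|Y_z|}]$ is bounded in $z$ and, uniformly in $0<t<1$,*

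$$
\mathbb E[e^{tY_z}]=F(t)-\varepsilon D_t(z)+O(\varepsilon^2z^{2p}). \tag{3.2}
$$

*Proof.* Consider the map which sends $(\alpha,a',\rho,b')$ to the integrals of $1,u,u^2,u_+^p$ with respect to $\alpha\delta_{-a'}+\rho\delta_{b'}$. Its differential at $(1-r,a,r,b)$ is invertible. Otherwise, a nonzero linear form vanishing on its range would give a nonzero element of $\mathscr E$ with double zeros at $-a$ and $b$.

By the inverse function theorem, for large $z$ there is a point $(\alpha,a',\rho,b')$, at distance $O(\varepsilon z^p)$ from $(1-r,a,r,b)$, such that $\alpha\delta_{-a'}+\rho\delta_{b'}+\varepsilon\delta_z$ integrates every element of $\mathscr E$ as the law of $\xi$ does. This is a probability measure, and we take it as the law of $Y_z$. The bound on $\mathbb E[e^{|Y_z|}]$ holds because $\varepsilon e^z=1/z$.

For $3\leqslant q\leqslant p$, Lemma 1.6 with $f(u)=u_+^q$ gives $\mathbb E[(Y_z)_+^q]\leqslant\mathbb E[\xi_+^q]\leqslant q!\,v/2$. For $q>p$, we use $\rho b'^p\leqslant p!\,v/2$ and $b'\to b<p+1$. For large $z$, they give

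$$
\frac{\mathbb E[(Y_z)_+^q]}{q!}\leqslant\frac v2\,\frac{b'}{p+1}+\frac1z\leqslant\frac v2.
$$

So $Y_z$ is admissible. Finally, $\mathbb E[e^{tY_z}]=F(t)-\mathbb E[D_t(Y_z)]$. The function $D_t$ has double zeros at $-a$ and $b$, and $D_t''$ is bounded near these points uniformly in $t$. This yields (3.2). □

*Proof of Theorem 3.1.* Fix $0<\delta<1$. First take $t=H'(x)\sim x/v$ and $z=(1-\delta)\zeta(x/v)$. By Lemma 3.4, Lemma 3.3 applies for small $x$. Since $F(t)\geqslant1$,

$$
I(x)\geqslant tx-\log M(t)\geqslant H(x)-5vz\,e^{-(1-t)z}.
$$

Next take $z=(1+\delta)\zeta(x/v)$ and $Y=Y_z$. The bound on $\mathbb E[e^{|Y|}]$ implies that $L_Y''(s)=v+O(s)$ near $0$, uniformly in $z$. The root $s$ of $L_Y'(s)=x$ therefore satisfies $s\sim x/v$. By Lemma 3.4 and (3.2), there is $k>0$ such that $L_Y(s)\geqslant\log F(s)+k\varepsilon$ for small $x$. Hence

$$
I(x)\leqslant L_Y^*(x)=sx-L_Y(s)\leqslant H(x)-k\,e^{-z}/z.
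$$

As $\delta$ is arbitrary, these two bounds prove (3.1). □

## 4 Binomial tails

We now pass from the rate function to the probability itself. Let $T_n$ be the sum of $n$ independent copies of $\xi$, and set

$$
x_n^*=\frac{\theta v}{\log n}\quad\text{if }p=3,\qquad x_n^*=\frac{(p-3)\,v\log\log n}{\log n}\quad\text{if }p\geqslant4.
$$

**Theorem 4.1.** *Let $x_n\to0$ and $\sqrt n\,x_n\to\infty$. Then*

$$
\Pi_n(x_n)\sim\frac{\sqrt v}{x_n\sqrt{2\pi n}}\,e^{-nI(x_n)}. \tag{4.1}
$$

*1) If $\limsup x_n/x_n^*<1$, then*

$$
\Pi_n(x_n)\sim\mathbb P(T_n\geqslant nx_n)\sim\frac{\sqrt v}{x_n\sqrt{2\pi n}}\,e^{-nH(x_n)}.
$$

*2) If $\liminf x_n/x_n^*>1$, then $e^{nH(x_n)}\,\Pi_n(x_n)\to\infty$.*

*Remark 4.2.* In the first case, Hoeffding's bound $e^{-nH(x_n)}$ holds for all admissible sequences once $n$ is large. In the second it fails, so the threshold $x_n^*$ is exact, including its constant.

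The proof uses Cramér's change of measure together with the Berry-Esseen inequality, as in [6]. The latter [12, Chapter V] concerns a sum of independent variables with variance $\sigma^2$, whose centered absolute third moments add up to $\rho$. It states that the distribution function of the sum is within $C\rho/\sigma^3$ of the normal one with the same mean and variance, where $C$ is an absolute constant.

Condition (0.1) gives no third moment on the left. The following lemma provides a substitute for nearly extremal laws. We shall use that $\mathbb E[X_+^je^{X/2}]$, for $j=3,4$, is bounded over all admissible $X$, as a series expansion shows.

**Lemma 4.3.** *Let $t=t_n\to0$ be positive, and let $X=X^{(n)}$ be admissible variables with $\mathbb E[e^{tX}]\geqslant1+(v-o(1))t^2/2$. Then $\mathbb E[X_-^2\min(1,tX_-)]\to0$ and, uniformly in $0\leqslant s\leqslant2t$,*

$$
\mathbb E[X^2e^{sX}]\to v,\qquad s\,\mathbb E[|X|^3e^{sX}]\to0,
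$$

*where the last expression is read as $0$ for $s=0$.*

*Proof.* We have $\mathbb E[e^{tX}]=1+t^2\mathbb E[X^2]/2-\mathbb E[\psi(tX_-)]+O(t^3)$. For $y\geqslant0$, $\psi(y)$ is at least a positive multiple of $y^2\min(1,y)$. This gives the first claim, as well as $\mathbb E[X^2]\to v$. The other two follow because $1-e^{-y}$ and $ye^{-y}$ are at most $\min(1,y)$, while the event $\{X>0\}$ contributes errors of order $t$. □

*Proof of Theorem 4.1.* Write $x=x_n$. The function $\log M$ is convex on $[0,1[$, lies between $\log F$ and $\ell$, and tends to infinity at $1$. So $I(x)=tx-\log M(t)$ for some $t$. Since $\log M(t)\sim vt^2/2$ at the origin, convexity gives $t\sim x/v$. In particular $t\to0$ and $nt^2\to\infty$.

For an admissible sequence, put $m_k=\mathbb E[e^{tX_k}]$, and let $\mathbb P_t$ have density $e^{tS_n}/\prod m_k$. The $X_k$ remain independent under $\mathbb P_t$, and

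$$
\mathbb P(S_n\geqslant nx)=e^{-ntx}\prod_{k=1}^nm_k\int_0^\infty te^{-ty}\,\mathbb P_t(nx\leqslant S_n\leqslant nx+y)\,dy. \tag{4.2}
$$

*Upper bound in (4.1).* Choose any admissible sequence for each $n$. By Lemma 1.5, $\prod m_k\leqslant M(t)^n$. Along the integers $n$ for which $\prod m_k\leqslant M(t)^n/(nt^2)$, the probability (4.2) is negligible compared with the right-hand side of (4.1). We may thus assume the opposite inequality. With $X$ as in Lemma 1.5, it gives

$$
(v-o(1))\frac{t^2}2\leqslant\frac1n\sum_{k=1}^n\log m_k\leqslant\frac1n\sum_{k=1}^n(m_k-1)=\mathbb E[e^{tX}]-1\leqslant(v+o(1))\frac{t^2}2.
$$

So Lemma 4.3 applies to $X$, and $\sum(m_k-1-\log m_k)=o(nt^2)$. Fix $0<\delta<1/2$. Let $G=\{k:|m_k-1|\leqslant\delta\}$, and let $N$ be the number of indices outside $G$. Then

$$
N=o(nt^2),\qquad\sum_{k\in G}(m_k-1)^2=o(nt^2). \tag{4.3}
$$

Since $u^2e^{tu}\leqslant t^{-2}$ for $u\leqslant0$, the Cauchy-Schwarz inequality gives

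$$
\sum_{k\notin G}\mathbb E[X_k^2e^{tX_k}]\leqslant Nt^{-2}+\big(Nn\,\mathbb E[X_+^4e^{2tX}]\big)^{1/2}=o(n).
$$

Hence $\sum_{k\in G}\mathbb E[X_k^2e^{tX_k}]\sim nv$.

To control the means, let $\omega(u)=1+(u-1)e^u$, so that $t\,\mathbb E[X_ke^{tX_k}]=m_k-1+\mathbb E[\omega(tX_k)]$. We have $\omega(u)^2\leqslant u^2\min(1,|u|)$ for $u\leqslant0$, and $\omega(u)^2\leqslant u^4e^{2u}$ for $u\geqslant0$. By Lemma 4.3,

$$
\sum_{k=1}^n\big(\mathbb E[\omega(tX_k)]\big)^2\leqslant n\,\mathbb E[\omega(tX)^2]=o(nt^2).
$$

With (4.3), this gives $\sum_{k\in G}(\mathbb E[X_ke^{tX_k}])^2=o(n)$. Under $\mathbb P_t$, the sum $\sum_{k\in G}X_k$ therefore satisfies

$$
\sigma^2\geqslant\frac{nv}{1+\delta}-o(n),\qquad\rho\leqslant16\,n\,\mathbb E[|X|^3e^{tX}]=o(n/t).
$$

By the Berry-Esseen inequality, it falls in any interval of length $y$ with probability at most $y/(\sigma\sqrt{2\pi})+o(1/(t\sqrt n))$, uniformly over intervals. By independence, the same holds for $S_n$. The integral in (4.2) is thus at most $(\sqrt{1+\delta}+o(1))/(t\sqrt{2\pi nv})$. As $t\sim x/v$ and $\delta$ is arbitrary, the upper bound follows.

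*Lower bound in (4.1).* By Lemma 2.4, there is an admissible $X$ with $L_X^*(x)\leqslant I(x)+n^{-2}$. Then $L_X(t)\geqslant\log M(t)-n^{-2}$, so Lemma 4.3 applies. It shows that $L_X''\to v$ uniformly on $]0,2t]$. Hence $L_X'(s)=x$ has a root $s\sim x/v$.

Apply (4.2) to independent copies of $X$, with $s$ in place of $t$. Under $\mathbb P_s$, the sum has mean $nx$ and variance $\sigma^2\sim nv$, and $\rho=o(n/s)$. Since $s\sigma\to\infty$, the Berry-Esseen inequality shows that the integral is equivalent to $1/(s\sigma\sqrt{2\pi})$. Thus

$$
\mathbb P(S_n\geqslant nx)\sim\frac{\sqrt v}{x\sqrt{2\pi n}}\,e^{-nL_X^*(x)}, \tag{4.4}
$$

and (4.1) is proved.

*The two cases.* The argument leading to (4.4) also applies to $X=\xi$, which gives the equivalent of $\mathbb P(T_n\geqslant nx)$. The function $\zeta$ is decreasing, and $\zeta(\gamma x_n^*/v)\sim\gamma^{-1}\log n$ for each $\gamma>0$. By Theorem 3.1, $n(H(x_n)-I(x_n))$ tends to $0$ in case 1, and eventually exceeds a positive power of $n$ in case 2. Both statements now follow from (4.1). □

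## 5 SubGaussian inequalities

The second term in (1.7) changes sign when $a=b$. This leads to a version of Bernstein's inequality in which the term $cx$ has disappeared.

**Theorem 5.1.** *Let $X_1,\dots,X_n$ be admissible. If $v\geqslant24c^2$, then*

$$
\mathbb P(S_n\geqslant nx)\leqslant\exp\Big(-\frac{nx^2}{2v}\Big)\qquad\text{for }0<x\leqslant\frac{3v}{2c}. \tag{5.1}
$$

*If $v<24c^2$, then for each sufficiently small $x>0$ this inequality fails for $T_n$ when $n$ is large.*

*Remark 5.2.* Lemma 2.4 gives $I(x)\leqslant x/c$. The range in (5.1) therefore cannot be extended beyond $2v/c$.

*Proof.* Let $c=1$ and $v\geqslant24$. An admissible $X$ satisfies $\mathbb E[X_+^4]\leqslant12v\leqslant v^2/2$. So Lemma 1.6 applies with $p=4$ and the symmetric law on $\pm\sqrt v$. Put $s=t\sqrt v$. Arguing as in (1.8), and bounding $e^{-s}$ by its Taylor polynomial of degree $4$, we obtain

$$
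\mathbb E[e^{tX}]\leqslant1+\frac{s^2}2+\frac{s^4}{24}+\frac{vt^5}{2(1-t)}.
$$

On the other hand,

$$
e^{s^2/2}-1-\frac{s^2}2-\frac{s^4}{24}\geqslant\frac{s^4}{12}+\frac{s^6}{48}\geqslant\frac{vt^4}2(4+24t^2).
$$

The inequality $t/(1-t)\leqslant4+24t^2$ holds on $[0,4/5]$, where its left side is at most $4$. It also holds on $[4/5,9/10]$, where that side is at most $9$. Hence $M(t)\leqslant e^{vt^2/2}$ for $t\leqslant9/10$, and $t=x/v$ gives (5.1) for $x\leqslant9v/10$.

Now let $x=yv$ with $9/10\leqslant y\leqslant3/2$, and take $t=9/10$. Since $v^{-1}\log(1+4.05v)$ decreases in $v$, we have $\ell(t)\leqslant v\log(98.2)/24<v/5$. On this range $9y/10-y^2/2\geqslant9/40>1/5$. So $tx-\ell(t)\geqslant x^2/(2v)$, and (5.1) is proved.

For the converse, suppose that $b^2\leqslant v$. Then (1.1) gives $b^{p-2}\geqslant p!$. Since $p!\geqslant24^{(p-2)/2}$ for all $p\geqslant3$, we get $v\geqslant b^2\geqslant24$. Consequently $v<24$ implies $b>a$. By (1.7), $H(x)<x^2/(2v)$ for small $x$, and (1.6) concludes the proof. □

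## 6 Complements

**A separate constant for the higher moments.** Theorem 2.11 of [3] replaces the last bound in (0.1) by $q!\,A/2$ for some $A>0$, still with $c=1$. In that setting, define $b$ by $\max_{q\geqslant3}rb^q/q!=A/2$, with $r$ as in (1.2), and take $p=\max(3,\lfloor b\rfloor)$. The proof of Theorem 1.1 applies, and the last term of $B$ becomes $At^{p+1}/(2(1-t))$. It gives $B(t)<1+vt^2/2+At^3/(2(1-t))$ on $]0,1[$. The right-hand side is the bound from which that theorem is derived, so it is strictly improved as well.

**Martingales.** Let $X_1,\dots,X_n$ be martingale differences whose conditional moments satisfy (0.1) almost surely. The average of the conditional laws is then admissible. Each conditional Laplace transform is at least $1$, so all their partial products are at most $B(t)^n$. Doob's inequality, applied to $e^{tS_k}$ divided by the corresponding partial product, gives $\mathbb P(\max_{k\leqslant n}S_k\geqslant nx)\leqslant e^{-nJ(x)}$.

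**What remains open.** We have no closed formula for $I$. Away from the origin, it is described only by Lemma 2.4 and the bounds (2.1). Our optimality statements concern the one-sided condition (0.1). The upper bounds remain valid under Bernstein's original two-sided condition, but we do not claim that they are optimal there.

## References

1. Bennett, G.: Probability inequalities for the sum of independent random variables. J. Amer. Statist. Assoc. **57**, 33–45 (1962)
2. Bentkus, V.: On Hoeffding's inequalities. Ann. Probab. **32**, 1650–1673 (2004)
3. Bercu, B., Delyon, B. and Rio, E.: Concentration inequalities for sums and martingales. SpringerBriefs in Mathematics, Springer (2015)
4. Bernstein, S. N.: Theory of Probability. Moscow (1927)
5. Dembo, A. and Zeitouni, O.: Large deviations techniques and applications, second edition. Springer, New York (1998)
6. Fan, X., Grama, I. and Liu, Q.: Sharp large deviation results for sums of independent random variables. Sci. China Math. **58**, 1939–1958 (2015)
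7. Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. **58**, 13–30 (1963)
8. Karlin, S. and Novikoff, A.: Generalized convex inequalities. Pacific J. Math. **13**, 1251–1279 (1963)
9. Karlin, S. and Studden, W. J.: Tchebycheff systems: with applications in analysis and statistics. Interscience, New York (1966)
10. Khribch, E. M. and Chérief-Abdellatif, B.-E.: Convex-order comparison under Bernstein moment bounds: sharp constants and dimensional obstructions. arXiv:2609.02398 (2026)
11. Light, B.: Improving Hoeffding's inequality using higher moments information. Statist. Probab. Lett. **201**, 109882 (2023)
12. Petrov, V. V.: Sums of independent random variables. Springer, Berlin (1975)
13. Pinelis, I.: On the Bennett-Hoeffding inequality. Ann. Inst. Henri Poincaré Probab. Stat. **50**, 15–27 (2014)
14. Rio, E.: Inégalités exponentielles et inégalités de concentration. Hal, cel-00702524 (2012)
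15. Talagrand, M.: The missing factor in Hoeffding's inequalities. Ann. Inst. Henri Poincaré Probab. Stat. **31**, 689–702 (1995)
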